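# Certifying the Core Property with Knapsack-Cover Duals: A Tight ln Γ Threshold for Covering Programs of Row Sparsity Γ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aarts, Dentes, Wu and Shmoys showed that, in a covering integer program (CIP), every feasible solution to the dual of the knapsack-cover LP induces cost-shares with the *core property*. We determine how far this sufficient condition can be improved. Suppose that each user is reached by at most $\Gamma$ facilities. We prove that every allocation with the core property is induced by a dual solution once it is divided by $(1+o(1))\ln\Gamma$. Our main result is a matching lower bound for all efficient methods. For every sufficiently large constant $\Gamma$, it is NP-hard to approximate the largest flat fee with the core property within any factor below $\ln\Gamma-10\ln\ln\Gamma$, even with unit costs and 0/1 contributions. Unless NP = coNP, no efficiently checkable certificates beat this factor either. The best earlier hardness factor that we know of is $1+1/e$. For CIPs with integer data, $m$ users, $n$ facilities and no sparsity bound, we also rule out the factor $(\ln(m+n))^{1-\gamma}$ for every $\gamma>0$, unless NP has quasi-polynomial-time algorithms.

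## 1 Introduction

An allocation of the cost of a shared service has the core property if no group of users could serve itself for less than it is charged. There are exponentially many groups, so a provider needs a short argument that none of them is overcharged. LP duality is the usual source of such arguments. For set cover and facility location it is also a complete one: by results of Deng, Ibaraki and Nagamochi [8] and of Goemans and Skutella [12], the allocations with the core property are exactly those given by feasible dual solutions.

Aarts, Dentes, Wu and Shmoys [1] extended one direction of this equivalence to all covering integer programs. They proved that, after knapsack-cover inequalities are added to the LP, every feasible dual solution induces an allocation with the core property. We study the other direction. If each user is reached by at most $\Gamma$ facilities, we show that the dual certifies every such allocation after all charges are divided by $(1+o(1))\ln\Gamma$, where the $o(1)$ term vanishes as $\Gamma\to\infty$. A small example shows that this loss is real.

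One might hope to remove the loss with more cutting planes, a Lagrangian bound or a semidefinite program. Our main result is that this cannot be done efficiently. For every large constant $\Gamma$, every polynomial-time method loses a factor $\ln\Gamma-10\ln\ln\Gamma$ in the worst case, unless P = NP. Thus the certificates of [1] are optimal in terms of $\Gamma$, including the leading constant. A second reduction gives a nearly logarithmic lower bound in terms of the size of the instance, assuming that NP has no quasi-polynomial-time algorithms.

The same optimization problem arises in auditing elections. There, Munagala, Shen and Wang [19] proved a hardness factor of $1+1/e$, gave a logarithmic approximation, and asked to close the gap. Our results exclude every constant factor unless P = NP, and they give the asymptotic threshold for approval elections in terms of the ballot length.

All of our results concern allocations whose proportions are prescribed, such as a flat fee. We make no claim about the total revenue when the provider may choose the proportions freely.

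## 2 Tariffs for shared coverage

We use the model of [1]. There is a set $\mathcal U$ of $m$ users and a set $\mathcal F$ of $n$ facilities. Facility $i$ costs $c_i>0$, can be opened at most once, and contributes $a_{ij}\ge0$ towards the requirement $r_j>0$ of user $j$. A set $X\subseteq\mathcal F$ costs $c(X)=\sum_{i\in X}c_i$ and serves the users in
$$U(X)=\Big\{j\in\mathcal U:\ \sum_{i\in X}a_{ij}\ge r_j\Big\}.$$
We assume that $U(\mathcal F)=\mathcal U$. The instance has *row sparsity* at most $\Gamma$ if each user has at most $\Gamma$ facilities with $a_{ij}>0$.

In the application of [1], the facilities are wireless gateways, and $\Gamma$ bounds the number of sites within range of one device. An operator of such a network may not be free to bill whatever an LP solver returns. It may have to follow a *tariff*, which is a nonzero vector $\xi\in\mathbb R_{\ge0}^{\mathcal U}$ that fixes the relative charges. The simplest tariff is the flat fee $\xi=\mathbf 1$. The operator then wants the largest multiple of the tariff that overcharges no group.

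## 3 Testing the core property

Let $c_J^*=\min\{c(X):J\subseteq U(X)\}$, and write $\xi(J)=\sum_{j\in J}\xi_j$. The allocation $\xi$ has the core property if $\xi(J)\le c^*_J$ for all $J\subseteq\mathcal U$. We define the *overcharge* of $\xi$ by
$$\rho(\xi)=\max_{J\ne\emptyset}\frac{\xi(J)}{c_J^*}=\max_{X\neq\emptyset}\frac{\xi(U(X))}{c(X)}. \tag{1}$$
The largest multiple of $\xi$ with the core property is $\xi/\rho(\xi)$. Approximating $\rho(\xi)$ is therefore the same as approximating the revenue that can be collected fairly under the tariff.

For set cover, a single facility attains the maximum in (1). With larger requirements, (1) becomes a density problem that generalizes the densest subgraph problem. For flat fees and 0/1 contributions, Shi *et al.* [22] proved NP-hardness and gave an $O(\max_j r_j\cdot\log^2m)$-approximation.

The work closest to ours is that of Munagala, Shen and Wang [19]. To audit a committee $Q$ in an approval election, one seeks a nonempty set $Q'$ of candidates that maximizes the number of voters who approve more members of $Q'$ than of $Q$, divided by $|Q'|$. This is (1) with unit costs, 0/1 contributions and $\xi=\mathbf 1$. They prove that any factor below $1+1/e$ is NP-hard to achieve. They also give an $O(\log\min\{m,n\})$-approximation by LP rounding, extend it to general costs and additive utilities using knapsack-cover inequalities, and exhibit a logarithmic integrality gap.

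Two questions remain. Exactly how much does the knapsack-cover dual lose? And is this loss a defect of one LP, or is it shared by every efficient method?

## 4 What the knapsack-cover dual misses

The inequalities of Carr, Fleischer, Leung and Phillips [6] are built from the residual data
$$r_j^S=\max\Big\{r_j-\sum_{i\in S}a_{ij},\,0\Big\},\qquad a^S_{ij}=\min\{a_{ij},r^S_j\}\qquad(S\subseteq\mathcal F,\ i\notin S).$$
A vector $\mathbf y=(y_j^S)\ge0$ is *dual feasible* if
$$\sum_{j\in\mathcal U}\ \sum_{S\not\ni i}a^S_{ij}y^S_j\le c_i\qquad\text{for all }i\in\mathcal F.$$
It then *induces* the cost-shares $\xi_j=\sum_S r^S_jy^S_j$. Theorem 1 of [1] states that induced cost-shares have the core property.

Let $\rho_{\rm KC}(\xi)$ be the least $t$ for which $\xi/t$ is induced. In this notation, the theorem of [1] says that $\rho(\xi)\le\rho_{\rm KC}(\xi)$. Any one user's share can be lowered by scaling down that user's variables, so LP duality gives
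$$
\begin{aligned}
\rho_{\rm KC}(\xi)=\max\ \ &\xi\cdot\mathbf w\\
\text{s.t.}\ \ &\sum_{i\notin S}a^S_{ij}x_i\ge r^S_jw_j\qquad\forall j\in\mathcal U,\ S\subseteq\mathcal F,\\
&\mathbf c\cdot\mathbf x\le1,\qquad \mathbf x,\mathbf w\ge0 .
\end{aligned}\tag{2}
$$

The following example guides the rest of the paper. It is an airport game in the sense of Littlechild and Owen [17], and a dyadic version of it gives the integrality gap in [19]. There are $\Gamma$ facilities of unit cost and users $k=1,\dots,\Gamma$. Every contribution equals one, and $r_k=k$. Any $h$ facilities serve exactly $h$ users, so $\rho(\mathbf 1)=1$.

Now put $x_i=1/\Gamma$ and $w_k=1/k$. This is feasible for (2), because $(\Gamma-|S|)/\Gamma\ge(k-|S|)/k$ whenever $|S|<k$. Hence
$$\rho_{\rm KC}(\mathbf 1)\ge\sum_{k=1}^\Gamma\frac1k>\ln\Gamma .$$
A flat fee of one is fair and recovers the whole cost, but the dual cannot certify even a flat fee of $1/\ln\Gamma$. Adding further valid inequalities for single users does not help, since $\mathbf x/w_k$ is an average of indicator vectors of sets that serve user $k$.

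## 5 An approximate converse for the strengthened LP

We first show that the example is asymptotically the worst one.

**Theorem 1.** *Let $0<\eta<1/3$ and $\kappa=(\ln\Gamma+\eta^{-2})/(1-3\eta)$. In every CIP of row sparsity at most $\Gamma$, every tariff $\xi$ satisfies*
$$\rho_{\rm KC}(\xi)\le\kappa\,\rho(\xi).$$
*If the data and $\eta$ are rational, one can compute in polynomial time a number $t\le\kappa\rho(\xi)$ and a dual feasible solution that induces $\xi/t$.*

Choosing $\eta$ of order $(\ln\Gamma)^{-1/3}$ gives the converse.

**Corollary 1.** *If $\xi$ has the core property, then $\xi/\kappa$ is induced by a dual feasible solution, where $\kappa=\ln\Gamma+O((\ln\Gamma)^{2/3})$ as $\Gamma\to\infty$.*

As in [19], we round at all scales $t$, sampling facility $i$ with probability about $x_i/t$. A tail bound at each scale would lose a constant factor. We instead estimate the total length of the scales at which a user is served. The tool for this is the identity behind the priority sampling scheme of Duffield, Lund and Thorup [11].

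*Proof of Theorem 1.* Let $\mathbf x,\mathbf w\ge0$. Assume only that each user $j$ satisfies the inequality in (2) for the single set $S_j=\{i:x_i\ge\eta w_j\}$. We prove that
$$\big(1-\tfrac52\eta\big)\,\xi\cdot\mathbf w\ \le\ (\ln\Gamma+\eta^{-2})\,\rho(\xi)\ \mathbf c\cdot\mathbf x, \tag{3}$$
which gives the first claim.

Let $Z_i$, $i\in\mathcal F$, be independent with $\Pr[Z_i>s]=1/s$ for $s\ge1$. Let $\tilde Z_i$ be the point of the interval $[\eta^{-2},\Gamma\eta^{-2}]$ nearest to $Z_i$, so that $\mathbb E\tilde Z_i=\eta^{-2}+\ln\Gamma$. For $t>0$, put $X_t=\{i:x_i\tilde Z_i>t\}$. Then
$$\int_0^\infty\mathbb E\,c(X_t)\,dt=(\ln\Gamma+\eta^{-2})\,\mathbf c\cdot\mathbf x .$$
We always have $\xi(U(X_t))\le\rho(\xi)c(X_t)$. So (3) follows if every user $j$ satisfies
$$\int_0^\infty\Pr[j\in U(X_t)]\,dt\ge\big(1-\tfrac52\eta\big)w_j. \tag{4}$$

Fix $j$ with $w_j>0$. By scaling $\mathbf x$ and $\mathbf w$ together, assume that $w_j=1$. Write $S=S_j$ and $T=1/\eta$. For all $t<T$ we have $S\subseteq X_t$. This proves (4) if $r_j^S=0$.

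Otherwise, put $b_i=a^S_{ij}/r^S_j\in[0,1]$ for $i\notin S$, so that $\sum_{i\notin S}b_ix_i\ge1$. Let $I=\{i:\eta/\Gamma\le x_i<\eta\}$. At most $\Gamma$ of the $b_i$ are positive, so $\sum_{i\in I}b_ix_i\ge1-\eta$. Decrease the $b_i$ until equality holds, and define
$$q_i=x_iZ_i,\qquad Y_t=\sum_{i\in I}b_i\,\mathbf 1[q_i>t].$$
If $i\in I$ and $t<T$, then $q_i>t$ implies $i\in X_t$, because $x_i\Gamma\eta^{-2}\ge T$. Thus $X_t$ serves $j$ whenever $t<T$ and $Y_t\ge1$.

The function $t\mapsto Y_t$ is nonincreasing and right-continuous. Let $\tau$ be the least $t\in[\eta,T]$ with $Y_t<1$, or $\tau=T$ if there is none. User $j$ is served for all $t\in[\eta,\tau)$, so the integral in (4) is at least $\mathbb E\tau-\eta$.

For $i\in I$, define $\tau_i$ in the same way as $\tau$, but with $q_i$ replaced by $\infty$. Then $\tau_i\ge\tau$, and $\tau_i$ is independent of $q_i$. The replacement does not change $Y_t$ for $t<q_i$. Hence the events $q_i>\tau$ and $q_i>\tau_i$ coincide, and $\tau=\tau_i$ when they occur. Since $\tau_i\ge\eta>x_i$,
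$$\mathbb E\big[\tau\,\mathbf 1[q_i>\tau]\big]=\mathbb E\big[\tau_i\Pr[q_i>\tau_i\mid\tau_i]\big]=x_i .$$
Multiplying by $b_i$ and summing gives $\mathbb E[\tau Y_\tau]=1-\eta$.

On the other hand, $Y_\tau<1$ unless $\tau=T$, so $\tau Y_\tau\le\tau+T(Y_T-1)_+$. For numbers $\beta_i\in[0,1]$, Bonferroni's inequality gives $\sum_i\beta_i-1\le\sum_{i<i'}\beta_i\beta_{i'}$. By independence,
$$\mathbb E(Y_T-1)_+\le\frac12\Big(\sum_{i\in I}\frac{b_ix_i}{T}\Big)^2\le\frac1{2T^2}.$$
Therefore $\mathbb E\tau\ge1-\frac32\eta$, which proves (4).

For the algorithm, take a trial value $t$ and apply the ellipsoid method to the constraints of (2) together with $\xi\cdot\mathbf w\ge t$. Among the knapsack-cover inequalities, test only those for the sets $\emptyset$ and $S_j$ at the current point. There are two outcomes.

- Some point passes all tests. Then (3) shows that $t\le\kappa'\rho(\xi)$, where $\kappa'=(\ln\Gamma+\eta^{-2})/(1-\frac52\eta)$.
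- The method collects polynomially many inequalities that make the system infeasible. Solving the dual of (2), restricted to these inequalities, and scaling gives a dual feasible solution that induces $\xi/t$.

We know that $\xi(\mathcal U)/c(\mathcal F)\le\rho(\xi)\le\xi(\mathcal U)/\min_ic_i$. Bisection therefore finds a value $t$ with the second outcome and with $t\le(1+\eta/2)\kappa'\rho(\xi)\le\kappa\rho(\xi)$. $\square$

## 6 No efficient certificate does better

The example of Section 4 is easy to solve directly, so it says nothing about other methods. Our main result is that the same loss is forced by computational hardness.

**Theorem 2.** *Let $\Gamma$ be any sufficiently large constant. Given a rational $t>0$ and a CIP with unit costs, 0/1 contributions, integer requirements and row sparsity at most $\Gamma$, it is NP-hard to distinguish between*
$$\rho(\mathbf 1)\ge(\ln\Gamma-10\ln\ln\Gamma)\,t\qquad\text{and}\qquad\rho(\mathbf 1)\le t .$$
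*The reduction maps satisfiable formulas to the first case and unsatisfiable formulas to the second.*

A *certification scheme* is a polynomial-time verifier that reads an instance, an allocation and a certificate of polynomial length, and accepts only if the allocation has the core property. It has *loss* $\kappa$ if $\xi/\kappa$ has an accepted certificate whenever $\xi$ is rational and has the core property.

**Corollary 2.** *Let $1\le\kappa<\ln\Gamma-10\ln\ln\Gamma$ be rational, and consider the instances of Theorem 2. Unless P = NP, no polynomial-time algorithm always finds a flat fee that has the core property and is at least $1/\kappa$ times the largest such fee. Unless NP = coNP, no certification scheme has loss $\kappa$.*

Indeed, the algorithm would return a fee of at least $1/(\kappa t)$ exactly in the second case. Likewise, $\mathbf 1/(\kappa t)$ would have a certificate exactly in the second case. This limits the stronger cutting-plane and Lagrangian approaches to cost-sharing [4, 18] whenever they run in polynomial time.

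**Corollary 3.** *Consider approval elections in which each voter approves at most $\Gamma$ candidates. The auditing problem of [19] has a polynomial-time $(1+o(1))\ln\Gamma$-approximation. For large constant $\Gamma$, it is NP-hard to approximate within $\ln\Gamma-O(\ln\ln\Gamma)$.*

For the upper bound, delete the voters who cannot improve on $Q$ and apply Theorem 1. For the lower bound, take an instance from Theorem 2 with sparsity $\lfloor\Gamma/2\rfloor$, and replicate every user $n$ times, so that $\rho(\mathbf 1)\ge1$. Users become voters and facilities become candidates. As in [19], give voter $j$ another $r_j-1$ candidates that only she approves, and let $Q$ consist of all these private candidates. At most $|U(Q'\cap\mathcal F)|+|Q'\cap Q|\le\rho(\mathbf 1)|Q'|$ voters prefer a set $Q'$ to $Q$. The optimum of the auditing problem is therefore exactly $\rho(\mathbf 1)$.

We reduce from projection games. Such a game is a bipartite multigraph $(V,V',E)$ without isolated vertices, with a map $\pi_e:[L]\to[R]$ for each edge. A labeling $\sigma$ assigns labels in $[L]$ to $V$ and labels in $[R]$ to $V'$. It satisfies the edge $e=(v,u)$ if $\pi_e(\sigma(v))=\sigma(u)$. The *value* of the game is the largest fraction of edges that a labeling satisfies. We use the 2-to-1 Games Theorem with imperfect completeness, with edge weights replaced by parallel edges.

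**Theorem 3 (Dinur, Khot, Kindler, Minzer and Safra [9]; Khot, Minzer and Safra [15, 16]; see also [3]).** *For every $\delta>0$ there is an $R$ for which the following holds. Given a projection game with $L=2R$ in which every $\pi_e$ is exactly two-to-one, it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.*

The idea is to hide the example of Section 4 inside the game. Users come in levels, and a user of level $k$ needs about $k$ of $N$ sampled facilities. A good labeling turns the fractional solution of the example into an integral one: a $1/N$ fraction of the facilities serves about a $1/k$ fraction of level $k$, for all $k$ at once. Without a good labeling, an $h/N$ fraction of the facilities serves only about $h$ levels' worth of users, just as in the example.

Density problems pose one further obstacle. A tiny satisfiable part of the game would already give a dense set of facilities. We prevent this with *toll* facilities, which make every useful solution pay a small fixed cost.

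Several ingredients are standard. Superposing many scales to obtain a logarithmic gap is familiar from the unique coverage problem [7, 13]. We use biased long codes [10], the decoding method of Håstad [14], and a weak form of the level-one inequality (see [20]), which we prove in place.

*Proof of Theorem 2.* Set
$$N=\lfloor\Gamma/3\rfloor,\qquad\varepsilon=1/\lceil\ln\Gamma\rceil,\qquad\delta=\varepsilon/(2N^3).$$
Since $\Gamma$ is large, $\varepsilon\le1/12$ and $\delta\le\varepsilon^2$. The *levels* are the integers $k$ with $\varepsilon^{-3}\le k\le\varepsilon^6N$. Take a game from Theorem 3 with this $\delta$. A *random* vertex $u$ always means the endpoint in $V'$ of a uniformly random edge.

**Three correlated strings.** For an edge $e$ and a level $k$, define random strings $z\in\{0,1\}^{2R}$ and $s,\omega\in\{0,1\}^R$ as follows.

- The bits of $z$ are independent, and each equals one with probability $1/N$.
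- The bit $s_b$ is the OR of the two bits $z_l$ with $\pi_e(l)=b$. It equals one with probability $p=1-(1-1/N)^2\in[1/N,2/N]$.
- The bit $\omega_b$ is the OR of $s_b$ and a fresh independent bit, whose bias is chosen so that $\Pr[\omega_b=1]=1/k$. This is possible because $kp\le1$.

Call this distribution $\mathcal D_{e,k}$. The law of $(z,s)$ does not depend on $k$, and the law of $(s,\omega)$ does not depend on $e$. Given $s$, the strings $z$ and $\omega$ are independent.

**Facilities.** Let $n_0=2|E|N^{2R+2}/\varepsilon$. For each $v\in V$ and $z\in\{0,1\}^{2R}$, create a *group* $(v,z)$ of
$$n_0\cdot\frac{\deg v}{|E|}\cdot\Pr[z]$$
*main* facilities. This number is an integer, and it is at least $2N^2/\varepsilon$. There are $n_0$ main facilities in all. Create also $\varepsilon n_0/N$ toll facilities, partitioned into $|E|N^{2R}$ *blocks* of size $2N$. Every facility costs one.

Suppose that $X$ contains a fraction $\mu$ of the main facilities and a fraction $\phi$ of the toll facilities. Its normalized cost is
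$$\bar c(X):=\frac N{n_0}|X|=N\mu+\varepsilon\phi .$$

**Users.** A random user of level $k$ is produced by the following experiment.

1. Choose a random $u\in V'$. Choose $\omega\in\{0,1\}^R$ with independent bits of mean $1/k$.
2. Make $N$ independent *draws*. In each draw, choose a uniform edge $e=(v,u)$ at $u$, choose $z$ from $\mathcal D_{e,k}$ conditioned on $\omega$, and choose a uniform facility in the group $(v,z)$.
3. Independently, choose a uniform block.

Discard the outcome if two draws give the same facility. Given $u$ and $\omega$, this has probability at most $\varepsilon$, by the lower bound on group sizes. Otherwise, the $N$ drawn facilities and the $2N$ facilities of the block each contribute one to the user, whose requirement is
$$2N+\lceil(1-2\varepsilon)k\rceil .$$
Every user can be served, and the row sparsity is $3N\le\Gamma$. Define
$$G(X)=\sum_k\Pr[\text{the random user of level }k\text{ is not discarded and is served by }X].$$

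Let $\Lambda$ be the total number of outcomes of the experiment over all levels. It is polynomial in the size of the game, because $N$ and $R$ are constants. For each outcome that is not discarded, create $\lfloor\Lambda\cdot\Pr[\text{outcome}]\rfloor$ identical users. This completes a deterministic polynomial-time construction, and every set $X$ satisfies
$$\Lambda\,(G(X)-1)\le|U(X)|\le\Lambda\,G(X). \tag{5}$$

**Completeness.** Suppose that $\sigma$ satisfies at least a $1-\delta$ fraction of the edges. Let $X$ consist of all toll facilities and all groups $(v,z)$ with $z_{\sigma(v)}=1$. Then $\bar c(X)=1+\varepsilon$.

Call $u$ *good* if $\sigma$ satisfies at least a $1-\varepsilon$ fraction of its edges. By Markov's inequality, a random $u$ is good with probability at least $1-\delta/\varepsilon\ge1-\varepsilon$. At level $k$, given $u$, we have $\omega_{\sigma(u)}=1$ with probability $1/k$. Fix a good $u$ and such an $\omega$. On a satisfied edge $(v,u)$, the event $z_{\sigma(v)}=1$ implies $\omega_{\sigma(u)}=1$. Hence
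$$\Pr[z_{\sigma(v)}=1\mid\omega]=\frac{1/N}{1/k}=\frac kN .$$

The number of draws that use a satisfied edge and land in $X$ is therefore binomial, with mean between $(1-\varepsilon)k$ and $k$. By Chebyshev's inequality, it is below $(1-2\varepsilon)k$ with probability at most $1/(\varepsilon^2k)\le\varepsilon$. Allowing also for discarded outcomes, we obtain
$$G(X)\ge(1-\varepsilon)(1-2\varepsilon)\sum_k\frac1k\ge(1-3\varepsilon)\ln(\varepsilon^9N). \tag{6}$$

**Soundness.** Suppose that the game has value at most $\delta$. Fix any set $X$, with fractions $\mu$ and $\phi$ as above. We show that
$$G(X)\le(1+22\varepsilon)\,\bar c(X). \tag{7}$$

Let $F_v(z)\in[0,1]$ be the fraction of the group $(v,z)$ that lies in $X$. For $u\in V'$, define
$$f_u(s)=\mathbb E_{e=(v,u)}\,\mathbb E[F_v(z)\mid s]\in[0,1],\qquad\mu_u=\mathbb E_s f_u(s).$$
Here $e$ is a uniform edge at $u$, and the inner expectation is under $\mathcal D_{e,k}$. The function $f_u$ does not depend on $k$, and $\mathbb E_u\mu_u=\mu$.

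Put $\chi_b(s)=(s_b-p)/\sqrt{p(1-p)}$ and $\chi_B=\prod_{b\in B}\chi_b$. These products form an orthonormal basis, and we expand $f_u=\sum_{B\subseteq[R]}\hat f_u(B)\chi_B$. Let $\hat F_v(A)$, for $A\subseteq[2R]$, be the coefficients of $F_v$ in the analogous basis for the law of $z$. Define
$$\zeta_u=\max_b\hat f_u(\{b\})^2,\qquad W_u=\sum_b\hat f_u(\{b\})^2 .$$

*Step 1: the linear coefficients are small.* We claim that
$$\mathbb E_u\,\zeta_u\le\delta. \tag{8}$$
Give each $u$ a label $b_u$ that attains $\zeta_u$. For each $v\in V$, choose a nonempty set $A$ with probability $\hat F_v(A)^2$, and label $v$ by any element of $A$. By Parseval's identity, these probabilities sum to at most one. With the remaining probability, label $v$ arbitrarily.

For $e=(v,u)$, let $\beta_e=\mathbb E[F_v(z)\chi_{b_u}(s)]$ under $\mathcal D_{e,k}$. As a function of $z$, the factor $\chi_{b_u}(s)$ has mean zero and norm one, and it depends only on the bits in $\pi_e^{-1}(b_u)$. By Cauchy–Schwarz,
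$$\beta_e^2\le\sum_{\emptyset\ne A\subseteq\pi_e^{-1}(b_u)}\hat F_v(A)^2\le\Pr[e\text{ is satisfied}].$$
The average of $\beta_e$ over the edges at $u$ is $\hat f_u(\{b_u\})$. Jensen's inequality now gives $\mathbb E_u\zeta_u\le\mathbb E_e\beta_e^2\le\delta$.

*Step 2: their total weight is small.* We claim that
$$W_u\le2\mu_u^{3/2}+N\zeta_u. \tag{9}$$
We may assume that $W_u>N\zeta_u$. Let $P=\sum_b\hat f_u(\{b\})\chi_b$. The $\chi_b$ are independent with mean zero and variance one, and $\mathbb E\chi_b^4\le\max\chi_b^2\le1/p\le N$. Therefore
$$\mathbb EP^4\le3W_u^2+N\zeta_uW_u\le4W_u^2 .$$
By Hölder's inequality and $0\le f_u\le1$,
$$W_u=\mathbb E[f_uP]\le\big(\mathbb Ef_u^{4/3}\big)^{3/4}\big(\mathbb EP^4\big)^{1/4}\le\mu_u^{3/4}\sqrt{2W_u}.$$
This proves (9).

*Step 3: few levels are served.* Condition on $u$, and put $h=N\mu_u$. Let $H_k$ be the number of draws that land in $X$ in the experiment of level $k$, before any outcome is discarded. Given $\omega$, each draw lands in $X$ with probability
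$$g(\omega)=\mathbb E_{e=(v,u)}\,\mathbb E[F_v(z)\mid\omega]=\mathbb E[f_u(s)\mid\omega].$$
The second equality holds because $z$ and $\omega$ are independent given $s$, and the law of $(s,\omega)$ does not depend on $e$. In particular, $\mathbb EH_k=h$.

We have $\mathbb E[s_b\mid\omega]=kp\,\omega_b$. Thus $\mathbb E[\chi_b\mid\omega]$ is a function of $\omega_b$ with mean zero and second moment
$$\lambda=\frac{p(k-1)}{1-p}\le kp\le\frac{2k}N\le 1 .$$
The pairs $(s_b,\omega_b)$ are independent. Hence the functions $\mathbb E[\chi_B\mid\omega]$ are orthogonal, with squared norms $\lambda^{|B|}$. Using $\mathbb Ef_u^2\le\mu_u$, we get
$$\operatorname{Var}g=\sum_{B\ne\emptyset}\lambda^{|B|}\hat f_u(B)^2\le\lambda W_u+\lambda^2\mu_u .$$
Given $\omega$, the variable $H_k$ is binomial. By the law of total variance and (9),
$$\operatorname{Var}H_k\le h+N^2\operatorname{Var}g\le h+4kh\sqrt{\mu_u}+4kh\,\frac kN+2kN^2\zeta_u .$$

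Suppose first that $h\le(1-3\varepsilon)k$. Then $\mu_u\le k/N\le1$, so each of the two middle terms is at most $4kh\sqrt{k/N}$. Chebyshev's inequality gives
$$\Pr[H_k\ge(1-2\varepsilon)k\mid u]\le\frac{\operatorname{Var}H_k}{\varepsilon^2k^2}\le\frac1{\varepsilon^2}\Big(\frac h{k^2}+\frac{8h}{\sqrt{kN}}+\frac{2N^2\zeta_u}k\Big).$$
Over all levels, $\sum k^{-2}\le2\varepsilon^3$, $\sum(kN)^{-1/2}\le2\varepsilon^3$ and $\sum k^{-1}\le\varepsilon^6N$. These probabilities therefore sum to at most $18\varepsilon h+N^3\zeta_u$.

The remaining levels have $k<h/(1-3\varepsilon)\le(1+4\varepsilon)h$, so there are at most $(1+4\varepsilon)h$ of them. Averaging over $u$ and using (8), we obtain
$$\sum_k\Pr[H_k\ge(1-2\varepsilon)k]\le(1+22\varepsilon)N\mu+N^3\delta. \tag{10}$$

*Step 4: the toll pays for the error term.* A user's block contributes at most $2N$, and its draws contribute at most $N$. So a served user of level $k$ has $H_k\ge(1-2\varepsilon)k$, and also has at least half of its block in $X$. The second event is independent of the first, and by Markov's inequality it has probability at most $\min\{1,2\phi\}$. From (10) and $2N^3\delta=\varepsilon$,
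$$G(X)\le(1+22\varepsilon)N\mu+2\phi N^3\delta\le(1+22\varepsilon)(N\mu+\varepsilon\phi).$$
This is (7).

**The gap.** Put $t=(1+22\varepsilon)\Lambda N/n_0$. If the game has value at most $\delta$, then (5) and (7) give $\rho(\mathbf 1)\le t$. If it has value at least $1-\delta$, then (5) and (6) give
$$\frac{\rho(\mathbf 1)}t\ge\frac{(1-3\varepsilon)\ln(\varepsilon^9N)-1}{(1+\varepsilon)(1+22\varepsilon)}=\ln\Gamma-9\ln\ln\Gamma-O(1).$$
For large $\Gamma$, this exceeds $\ln\Gamma-10\ln\ln\Gamma$. $\square$

## 7 Dense covering programs

Theorem 2 treats $\Gamma$ as a constant. Without a sparsity bound, Theorem 1 still gives the factor $(1+o(1))\ln n$. We now show that, for general integer data and under a stronger complexity assumption, the exponent of this logarithm cannot be lowered.

**Theorem 4.** *Let $0<\gamma<1$. Unless every problem in NP has a deterministic quasi-polynomial-time algorithm, no polynomial-time algorithm approximates $\rho(\mathbf 1)$ within a factor $(\ln(m+n))^{1-\gamma}$ on all CIPs with integer data.*

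Long codes are too large for this purpose. We replace them by pairwise independent hashing, and use unequal contributions to prevent the labels of one vertex in $V$ from serving a user on their own. The starting point is the PCP theorem with parallel repetition.

**Theorem 5 (Arora *et al.* [2]; Raz [21]).** *Given an integer $K\ge1$ and a 3SAT formula of size $M$, one can construct in time $M^{O(K)}$ a projection game with $L,R\le2^{O(K)}$. Its value is $1$ if the formula is satisfiable, and at most $8^{-K}$ otherwise.*

*Proof of Theorem 4.* Take such a game, and let $q=\max\{L,R\}$. For every vertex on either side and each of its labels, create a facility whose cost is the degree of the vertex. Add one toll facility of cost $|E|$. Fix a family of $D=2^{O(K)}$ maps $\psi:[R]\to[2^K]$ whose values, for a uniform member, are uniform and pairwise independent.

For each edge $e=(v,u)$, each $\psi$ and each $k\in\{2,4,\dots,2^K\}$, let $B=\{b:\psi(b)\le2^K/k\}$, and create $k$ identical users. Each has requirement $2q^2+q+1$ and receives

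- a contribution of $2q^2$ from the toll facility,
- a contribution of $q$ from each facility $(u,b)$ with $b\in B$, and
- a contribution of $1$ from each facility $(v,l)$ with $\pi_e(l)\in B$.

Such a user is served exactly when we open the toll facility, a facility of the second kind, and one further facility of the second or third kind. Delete the users that cannot be served.

Suppose that the game has value $1$. The toll facility and the labels of a satisfying labeling cost $3|E|$ together. For each $e$ and $k$, they serve the users of $D/k$ maps $\psi$, which makes $D$ users. Hence $\rho(\mathbf 1)\ge KD/3$.

Suppose now that the value is at most $8^{-K}$. Let $X$ contain the toll facility, since otherwise it serves nobody. Write $X_v$ for the set of labels opened at a vertex $v$. For $e=(v,u)$, put $\alpha_e=|X_v|+|X_u|$, so that $c(X)=|E|+\sum_e\alpha_e$.

If $\pi_e(X_v)$ and $X_u$ are disjoint, then a served user of $e$ has two distinct elements of their union in $B$. By pairwise independence, the number of served users of $e$ is at most
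$$D\sum_k k\min\{1,\alpha_e^2/k^2\}\le4D\alpha_e .$$
The same bound holds if $\alpha_e\ge2^K$, since each edge has fewer than $2^{K+1}D$ users.

Each remaining edge is satisfied with probability at least $4^{-K}$ when every vertex takes a uniform label from its open set, or any label if that set is empty. So at most $2^{-K}|E|$ edges remain, and they have at most $2D|E|$ users. Altogether $|U(X)|\le4D\,c(X)$, and therefore $\rho(\mathbf 1)\le4D$.

The gap is $K/12$, while $\ln(m+n)=O(K\ln M)$. Take $K=\lceil(\ln M)^{1/\gamma}\rceil$. The reduction then runs in quasi-polynomial time, and $(\ln(m+n))^{1-\gamma}=O(K^{1-\gamma^2})$, which is less than $K/12$ for large $M$. $\square$

One parameter of [1] is not settled here. Suppose that each facility reaches at most $\Delta$ users. The single-user dual solutions of Carnes and Shmoys [5], divided by $\Delta$ as in [1], are jointly feasible and induce a share of at least $c^*_{\{j\}}/(2\Delta)$ for every user $j$. Since $\xi_j\le\rho(\xi)c^*_{\{j\}}$, this gives $\rho_{\rm KC}(\xi)\le2\Delta\rho(\xi)$. For $\Gamma,\Delta\ge2$, the loss in certification is thus $O(\min\{\Delta,\ln\Gamma\})$, whereas the price-of-fair-sharing bound of [1] is $O(\min\{\Gamma,\ln\Delta\})$. We do not know whether a polynomial-time method can achieve a loss that is sublinear in $\Delta$.
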